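# On the Solubility Threshold and the Typical Similarity Degree of Random CSPs with Large Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Li proved that the average similarity degree between solutions of Model GB, computed from the second moment, jumps at a density $r_{cr}$. They asked how this jump is related to the phase transition in solubility. We answer the question for fixed arity $k\ge2$ and $q\le d/(600k)$ forbidden tuples per constraint, when the domain size $d$ tends to infinity after the number of variables $n$. Write the expected number of solutions as $\exp(y\,d^{1-k}n)$. The jump occurs at $y=1+o(1)$, while solubility is lost only at $y=1/2+o(1)$. The similarity degree of typical instances behaves differently. Its mean tends to an explicit continuous function of $y$, which vanishes for $y\ge\ln2$ and rises to 1 as $y$ decreases to $1/2$. In the same regime we find the exponential growth rate of the number of solutions, and we prove that the cluster weights converge to a Poisson–Dirichlet law for $1/2<y<\ln 2$.

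## 1. Introduction

As constraints are added to a random constraint satisfaction problem (CSP), it passes from soluble to insoluble within a narrow range of densities. For random $k$-SAT this transition is now well understood. Coja-Oghlan and Panagiotou [8] located it up to an error that vanishes for large $k$. Ding, Sly and Sun [9] found it exactly for large $k$, and Carenini [5] proved that a limiting threshold exists for every $k\ge3$ (see also [18,19]). Less is known about the standard models of constraint programming, where variables have many values and each constraint forbids a random set of tuples. Hatami and Molloy [12] proved that the threshold is sharp, without locating it. Xu and Li [24] found its leading term when the domain grows polynomially with the number of variables.

Statistical physics also predicts how the solutions are arranged. Shortly before the threshold, a few clusters should carry most of them, with Poisson–Dirichlet weights [14]. The onset of this *condensation* has been located for graph colouring with many colours [3] and for a class of CSPs with balanced constraints [6]. He, Li and Yang [13] recently located it for $k$-SAT with large $k$, and showed that beyond it two solutions are close with probability bounded away from zero. For random regular NAE-SAT with large $k$, the growth rate of the number of solutions is known [22], and the overlap concentrates on two values in the condensed phase [17]. None of these results determines the probability that two solutions are close in the condensed phase, and none applies to the following model.

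**Model GB** [25]. There are $n$ variables, each with domain $\{1,\dots,d\}$, and $m=\lfloor rn\rfloor$ independent constraints. The *scope* of a constraint is a uniformly random list of $k$ distinct variables. The constraint forbids a uniformly random set of $q$ of the $d^k$ tuples of values, where $q<d^{k-1}$. A *solution* is an assignment that uses no forbidden tuple, and $Z$ denotes the number of solutions.

The case $k=2$ is the standard Model B, whose asymptotic behaviour was examined in [1].

**Definition 1.1** *Similarity degree and clusters*

The *similarity degree* of two assignments is the fraction of variables on which they agree. Join two solutions if their similarity degree exceeds $1/2$. The connected components are the *clusters*, and the *weight* of a cluster $C$ is $|C|/Z$.

**Definition 1.2** *Annealed and typical averages*

Let $S$ be the mean similarity degree over all ordered pairs of solutions of an instance, with $S=0$ if $Z=0$. Put
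$$s_{av}=\frac{E[Z^2S]}{E[Z^2]},\qquad s_{typ}=E[S].$$

Xu and Li [25] studied $s_{av}$. For fixed $k,q$ and large $d$, they proved that its limit as $n\to\infty$ has a single jump, at a density $r_{cr}$. They read this as a sudden shrinking of the solution space, and asked how $r_{cr}$ is related to the solubility threshold. However, the weight $Z^2$ favours rare instances (see [2]), so $s_{av}$ need not describe a typical one. We determine both averages, and the threshold, on a common scale.

**Definition 1.3** *The scale of the transition*

Let $p=q/d^k$ and $\lambda=d^{1-k}$. For real $y$ put
$$r(y)=\frac{\ln d-\lambda y}{-\ln(1-p)},\tag{1.1}$$
so that $n^{-1}\ln EZ\to\lambda y$ at $r=r(y)$. For $1/2<y<\ln2$, let $x(y)$ be the unique root in $(1/2,1)$ of
$$y=1-x+x\ln(2x).\tag{1.2}$$
For $y\ge\ln2$, let $x(y)=1$.

Throughout the paper $k\ge2$ and $y$ are fixed, and
$$1\le q\le \frac{d}{600k}.\tag{1.3}$$
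We let $n\to\infty$ first and $d\to\infty$ afterwards. A quantity is $o(1)$ if the upper limit in $n$ of its absolute value tends to 0 as $d\to\infty$, uniformly in $q$. An event holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$, for every sufficiently large $d$ and every $q$ satisfying (1.3).

**Theorem 1.1** *Assume (1.3) and let $r=r(y)$.*

*(a) If $y>1$ then $s_{av}=o(1)$. If $y<1$ then $s_{av}=1-o(1)$.*

*(b) If $y>1/2$ the instance is soluble whp. If $y<1/2$ it is insoluble whp.*

*In particular, for fixed $k$ and $q$, the transition in solubility lies at $r_{cr}+(1+o(1))\,d/(2q)$.*

**Theorem 1.2** *Assume (1.3) and let $r=r(y)$ with $y>1/2$. Then whp*
$$\frac{\ln Z}{\lambda n}=\begin{cases}y+o(1),&y\ge\ln2,\\ x(y)\ln2+o(1),&1/2<y<\ln2.\end{cases}$$

**Theorem 1.3** *Assume (1.3) and let $r=r(y)$ with $y>1/2$. Then*
$$s_{typ}=\log_2\frac1{x(y)}+o(1).$$
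*If $y<\ln2$, the cluster weights, in decreasing order, converge in distribution (as $n\to\infty$ and then $d\to\infty$) to the Poisson–Dirichlet law $PD(\alpha,0)$ with $\alpha=\log_2(2x(y))$. Moreover, $S$ converges in distribution to the sum of the squares of these weights.*

**Remark.** In this regime the solutions of a typical instance do not condense at $r_{cr}$. Condensation begins a fraction $2(1-\ln2)\approx0.61$ of the way from $r_{cr}$ to the solubility threshold, and the limiting similarity degree then grows continuously. For Model B with $q$ proportional to $d$ and $q\le d/1200$, Theorem 1.1 places the threshold at
$$\Big(\frac{d^2}{q}-\frac12\Big)\ln d-\frac d{2q}+o(1).$$

The curve (1.2) is the one predicted by the cavity method for colouring with many colours [26] and for $k$-SAT with large $k$ [16]. Three ideas in our proof come from earlier work. Weighting solutions by their number of free variables follows [7]. Combining a weak second moment bound with concentration follows Frieze [11]. To pass from few violated constraints to none, we adapt the deletion argument of Carenini [5] and OpenAI [18], as presented by Panchenko [19]. Constraints with several forbidden tuples need two additions to that argument, namely auxiliary constraints and Finner's inequality. The law of the cluster weights then comes from two identities, in which one cluster is multiplied by $1/2$ or by $2/3$. A different characterization of such laws by invariance appears in [21].

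Section 2 estimates the expected number of pairs of solutions, and Section 3 describes clusters. Sections 4 and 5 prove that large clusters exist. Section 6 studies their weights. The theorems are proved in Section 7, and Section 8 lists open questions.

## 2. The expected number of pairs of solutions

Put
$$\ell=\ln d,\qquad \delta=\ell^2/d,\qquad \eta=\ell^{4k}\lambda^2/d .$$
Then $p\le\lambda=o(\delta)$, $\ell\delta=o(1)$ and $\delta^k=o(\lambda)$. Inequalities are asserted for large $d$, and for $n$ large in terms of $d$. Constants in $O(\cdot)$ do not depend on $n,d,q$, while those in $O_d(\cdot)$ may depend on $d$. Unless stated otherwise, $r=r(y)$ and $m=rn+O(1)$.

Two assignments with similarity degree $s$ both satisfy a random constraint with probability $(1-p)^2(1+\rho(s))+O(1/n)$, where
$$\rho(s)=\frac{q(d^ks^k-1)}{(d^k-1)(d^k-q)}.$$
Let $H$ be the binary entropy, and let $KL(s)$ be the relative entropy of Bernoulli$(s)$ with respect to Bernoulli$(1/d)$. As in [25], the expected number of pairs of solutions with similarity degree $s$ is $\exp(nf(s)+O_d(\ln n))$, where
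$$f(s)=2\lambda y-KL(s)+r\ln(1+\rho(s)).$$
Thus $f(s)\le2\lambda y+F(s)$, where $F(s)=-KL(s)+r\rho(s)$.

**Proposition 2.1** *Uniformly for bounded $y$:*

*(a) $F(s)\le O(\eta)$ for $s\le\delta$;*

*(b) $F(s)\le-\delta$ for $\delta\le s\le1-\delta$;*

*(c) $\max_{s\ge1-\delta}f(s)=\lambda(y+1+o(1))$.*

**Proof.** We have $r\rho(s)=A(s^k-d^{-k})$ with $A=\ell(1+O(\lambda))$.

(a) On $[0,\delta]$ we have $KL(s)\ge(s-1/d)^2/(2\delta)$ and $|s^k-d^{-k}|\le k\delta^{k-1}|s-1/d|$. Hence $F(s)\le A^2k^2\delta^{2k-1}/2=O(\eta)$.

(b) Since $KL(s)\ge s\ell-H(s)$,
$$F(s)\le H(s)-\ell s(1-s)+O(\ell/d).$$
The right side is symmetric about $1/2$, so let $s\le1/2$. Then $H(s)-\ell s(1-s)\le s[\ln(1/s)+1-\ell(1-s)]$. The bracket is convex in $s$, and at both $s=\delta$ and $s=1/2$ it tends to $-\infty$ with $d$. So it is at most $-2$ throughout, and (b) follows.

(c) For $u\le\delta$,
$$\begin{aligned}f(1-u)&=\lambda y+H(u)+u\ln(d-1)+r\ln\Big(1-\frac{q(1-(1-u)^k)}{d^k-1}\Big)\\&=\lambda y+u\,[\ln(\lambda/u)+1+o(1)].\end{aligned}$$
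The maximum of the last term is $\lambda(1+o(1))$. ∎

We shall often take a Poisson process of constraints. For the Mecke formula, Harris's inequality and differentiation with respect to the intensity, see [15]. We also use two known inequalities.

**(F)** (Finner [10].) Let $f_i\ge0$ be functions of independent random variables, each variable being used by at most $h$ of the functions. Then $E\prod_i f_i\le\prod_i(Ef_i^h)^{1/h}$.

**(W)** (Wu [23].) Let $V$ be a function of a finite Poisson process. Suppose that adding a point raises $V$ by 0 or 1, and that the points which raise it always have total intensity at most $v$. Then $\operatorname{Var}V\le v$ and $P(V\le EV-t)\le e^{-t^2/(2v)}$ for $t\ge0$.

## 3. The cluster around a solution

Fix an assignment $\sigma$. Under the *planted law* $P_\sigma$, the instance has a Poisson number $M$ of constraints, with mean $m$, each conditioned to be satisfied by $\sigma$. For any $G\ge0$ that is invariant under renaming of values, conditioning on $M=m$ gives
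$$E\sum_{\tau\text{ solution}}G(\tau)\le O(\sqrt m)\,EZ\cdot E_\sigma G(\sigma).\tag{3.1}$$

A *move* is a pair $(v,a)$ with $a\ne\sigma_v$. A constraint *blocks* the move if it is violated after $\sigma_v$ is changed to $a$. Under $P_\sigma$, the number of blockers of a move is Poisson with mean
$$D=\frac{km}{n}\cdot\frac q{d^k-1}=k\ell+o(1).$$
Put $\mu=(d-1)e^{-D}=\lambda(1+o(1))$.

A move is *free* if it has no blocker, and *weak* if it has at most one. Let $X=X(\sigma)$ be the number of free moves. A variable is *crowded* if it has at least two weak moves. It is *critical* if it has exactly one weak move and that move is not free.

Let $C(\sigma)$ be the set of solutions within Hamming distance $\delta n$ of $\sigma$, and let $A_v$ be the set of values that $v$ takes in $C(\sigma)$. Call $v$ *frozen* if $|A_v|=1$. Call $v$ a *switch* if $|A_v|=2$ and exchanging its two values maps $C(\sigma)$ to itself.

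**Proposition 3.1** *Let $K=|y|+2$. There is $\varepsilon=\varepsilon(d)\to0$ such that the following hold with $P_\sigma$-probability at least $1-e^{-K\lambda n}$.*

*(R1) $\sum_v(|A_v|-1)\le(K+4)\lambda n$, and variables other than switches contribute at most $\varepsilon\lambda n$ to this sum.*

*(R2) At most $\varepsilon\lambda n$ variables are crowded, and the number of critical variables lies within $(1\pm\varepsilon)\lambda Dn$.*

**Proof.** It suffices to treat each fixed $\varepsilon>0$.

For a set $U$ of moves, let $j_v$ be the number of its moves at $v$, and call $v$ *active* if $j_v\ge1$. Call $U$ *closed* if every blocker of a move in $U$ contains at least two active variables. Unions of closed sets are closed. The set of moves leading from $\sigma$ to another solution is also closed.

Let $\Pi(U)$ be the product set in which each $v$ may take the value $\sigma_v$ or any $a$ with $(v,a)\in U$. A constraint is *internal* if it has at least two active variables and is violated somewhere in $\Pi(U)$. Put
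$$\operatorname{def}(U)=\sum_{v:\,j_v\ge2}j_v+k\cdot\#\{\text{internal constraints}\}.$$

Fix $U$ with $|U|\le\delta n$. Consider the constraints whose only active variable is $v$ and which block a move of $U$. Their intensity is $D(1-O(\delta))$ if $j_v=1$. It is at least $0.9Dj_v$ in all cases, by Bonferroni's inequality and (1.3). The set $U$ is closed exactly when there are no such constraints for any $v$.

The internal constraints are independent of these. A union bound over the tuples of $\Pi(U)$ shows that their intensity is $O(mp\,|U|^2/n^2)=O(\ell\delta|U|)$. So for fixed $\theta>0$,
$$E_\sigma\sum_{\substack{U\text{ closed}\\|U|\le\delta n}}e^{|U|+\theta\operatorname{def}(U)}\le\Big[1+e\lambda(1+o(1))+\sum_{j\ge2}\big(de^{2+\theta-0.9D}\big)^j\Big]^n\le e^{3\lambda n}.$$
Here we used $d^{2-1.8k}=o(\lambda)$. By Markov's inequality, except with probability $e^{-(K+1)\lambda n}$, every such $U$ satisfies
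$$|U|+\theta\operatorname{def}(U)\le(K+4)\lambda n.$$

Since $2(K+4)\lambda<\delta$, there is then a largest closed set $U$ of size at most $\delta n$, and $C(\sigma)$ is the set of solutions in $\Pi(U)$. If $j_v=1$ and $v$ lies in no internal constraint, then no constraint containing $v$ is violated anywhere in $\Pi(U)$. Such a $v$ is a switch. Taking $\theta=(K+4)/\varepsilon$ proves (R1).

The common blockers of two moves at one variable have intensity $O(Dp)=o(1)$. So a variable is crowded with probability $O(\lambda^2\ell^2)=o(\lambda)$, and critical with probability $(1+o(1))\lambda D$. Let $Y$ count the variables with one of these properties, and let $\pi$ be its probability. Each constraint has $k$ variables, so (F) gives, for real $\theta$,
$$E_\sigma e^{\theta Y}\le\exp\big(n\pi(e^{k\theta}-1)/k\big).$$
For crowded variables take $\theta$ large. For critical variables take $|\theta|$ small and use $D\to\infty$. In both cases the failure probability in (R2) is at most $e^{-(K+1)\lambda n}$. ∎

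Call a solution *regular* if it satisfies (R1) and (R2). Both $X$ and $\log_2|C(\sigma)|$ lie between the number of switches and $\sum_v(|A_v|-1)$. So for regular $\sigma$,
$$\#\{\text{switches}\}=X+o(\lambda n),\qquad\log_2|C(\sigma)|=X+o(\lambda n).\tag{3.2}$$

We need the generating function of $X$ with an error much smaller than $\lambda^2n$. The next bound is a variant of Janson's inequality, proved by the method of [4].

**Proposition 3.2** *Consider a Poisson process on a finite set, and write $|R|$ for the intensity of a subset $R$. Let $X$ be the number of the sets $R_1,R_2,\dots$ that contain no point, and put $\pi_i=e^{-|R_i|}$. Suppose that $\pi_i\le\pi$ and $e^{-|R_j\setminus R_i|}\le\pi$ for all $i\ne j$, and that every element lies in at most $1/(2\pi)$ of the sets. Then for $0\le x\le1$,*
$$\prod_i\big(1-(1-x)\pi_i\big)\le Ex^X\le\exp\Big(-(1-x)\sum_i\pi_i\Big(1-2\pi\sum_{j\ne i}|R_i\cap R_j|\Big)\Big).$$

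**Proof.** Mark each index independently with probability $1-x$. Let $B_i$ be the event that $i$ is marked and $R_i$ contains no point. Then $Ex^X$ is the probability that no $B_i$ occurs, and Harris's inequality gives the lower bound.

Let $A$ be the event that no $B_j$ with $j<i$ occurs. Then $P(B_i\cap A)$ equals $(1-x)\pi_i$ times the probability that $A$ holds after the points of $R_i$ are removed. If this removal destroys $A$, then for some $j<i$ there is a point $c\in R_i\cap R_j$ and no point in $R_j\setminus R_i$.

Let $A_c$ be the event that $A$ holds after $c$ is added. By Harris's inequality, $P(A)\ge P(A_c)/2$, and
$$P(A_c,\ \text{no point in }R_j\setminus R_i)\le\pi P(A_c).$$
By the Mecke formula, the removal therefore destroys $A$ with probability at most $2\pi P(A)\sum_{j\neq i}|R_i\cap R_j|$. This bounds $P(B_i\mid A)$ from below. Multiplying the factors $1-P(B_i\mid A)$ gives the upper bound. ∎

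Let $\psi_c(\sigma)$ be the indicator that $\sigma$ satisfies $c$. Let $P_{\sigma,\tau}$ be the Poisson law whose intensity is $m\psi_c(\sigma)\psi_c(\tau)/(1-p)^2$ times the law of a random constraint.

**Proposition 3.3** *For $0\le x\le1$ and $|\theta|\le\lambda$,*
$$\ln E_\sigma\big[x^Xe^{\theta(M-m)}\big]=-(1-x)\mu n+O(n\eta+m\theta^2+n\lambda\ell|\theta|).\tag{3.3}$$
*If $\sigma$ and $\tau$ have similarity degree at most $\delta$, then*
$$\ln E_{\sigma,\tau}\,x^{X(\sigma)+X(\tau)}\le-2(1-x)\mu n+O(n\eta).\tag{3.4}$$

**Proof.** For (3.4), let the $R_i$ be the sets of possible blockers of the moves of $\sigma$ and of $\tau$. Take a move at $v$ and a random scope containing $v$. The two assignments agree on the rest of the scope with probability $O(\delta^{k-1})$. If they do not agree there, the intensity of blockers is $1+O(d^{-k})$ times its value with one planted assignment. If they do, it is at most $1/(1-p)$ times that value. Hence
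$$D-o(1)\le|R_i|\le D+O(\ell\delta^k).$$

Two distinct sets intersect in intensity $O(\ell(p+\delta))=o(1)$. So we may take $\pi=O(d^{-k})$. A constraint lies in at most $2q\le1/(2\pi)$ of the sets.

Given that a constraint blocks one move, the same forbidden tuple blocks at most one other move. Each of the remaining moves on its scope, of which there are at most $2kd$, is blocked with probability $O(p)$. Therefore $\sum_{j\ne i}|R_i\cap R_j|=O(\ell)$. Proposition 3.2 now gives (3.4), with error $O(n\lambda\ell\delta^k)=O(n\eta)$.

Under $P_\sigma$ the same estimates hold with $|R_i|=D$, and the two bounds of Proposition 3.2 give (3.3) for $\theta=0$. The factor $e^{\theta M}$ multiplies the intensity by $e^\theta$ and the expectation by $\exp(m(e^\theta-1))$. This changes $\mu$ by $O(\lambda\ell|\theta|)$, which gives (3.3) in general. ∎

Let $\mathcal E$ be the event that every solution is regular and that no two solutions have similarity degree in $[\delta,1-\delta]$. On $\mathcal E$ the clusters are exactly the sets $C(\sigma)$. Put $I(x)=1-x+x\ln x$.

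**Proposition 3.4** *In Model GB, $\mathcal E$ holds whp. For fixed $\alpha\in[0,1]$ and $x\in(0,1]$, whp*
$$\sum_{\text{clusters }C}|C|^\alpha\le\exp\big(\lambda n(y-1+2^{\alpha-1}+o(1))\big),\tag{3.5}$$
$$\#\{\text{solutions with }X\le x\lambda n\}\le\exp\big(\lambda n(y-I(x)+o(1))\big).\tag{3.6}$$

**Proof.** The first claim follows from Propositions 2.1(b) and 3.1 and from (3.1). On $\mathcal E$, (3.2) gives
$$\sum_C|C|^\alpha=\sum_\sigma|C(\sigma)|^{\alpha-1}\le e^{o(\lambda n)}\sum_\sigma2^{(\alpha-1)X(\sigma)},$$
where $\sigma$ runs over the solutions. The left side of (3.6) is at most $x^{-x\lambda n}\sum_\sigma x^{X(\sigma)}$. In both cases apply (3.1), (3.3) and Markov's inequality. ∎

## 4. The second moment of a weighted number of solutions

**Definition 4.1** A *box* assigns to each variable a set of at most two values. Its *dimension* is the number of variables with two values, and its *holes* are the variables with none. A box *violates* a constraint if a forbidden tuple lies in the product of its sets on the scope.

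A box of dimension $b$ with no holes and no violations contains $2^b$ solutions.

**Proposition 4.1** *Let $0<x<1$ and $y>I(x)+x\ln2$. Take a Poisson number of random constraints with mean $m$. Then whp some box without holes, of dimension at least $(x-o(1))\lambda n$, violates at most $\lambda nd^{-2/5}$ constraints.*

**Proof.** Let $Q$ be the probability law proportional to $x^X\,dP_\sigma$. Call $\sigma$ *good* if it is a regular solution and
$$X=(x+o(1))\lambda n,\qquad|M-m|\le\frac{\lambda n}{p\sqrt\ell}.$$
For a suitable $o(1)$ term, $\sigma$ is good whp under $Q$. Regularity follows from Proposition 3.1, because $E_\sigma x^X\ge e^{-(1+o(1))\lambda n}$. The other two conditions follow from (3.3) by Chernoff's method. For the first we vary $x$, and for the second we take $\theta=\pm p/\ell^2$.

The density of $P_\sigma$ with respect to the unplanted Poisson law is $L_\sigma=\prod_c\big(\psi_c(\sigma)/(1-p)\big)$. Define
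$$Z_x=\sum_{\sigma\text{ good}}L_\sigma\,x^{X(\sigma)}.$$
By (3.3),
$$EZ_x\ge\tfrac12d^n\exp\big(-(1-x)\mu n-O(n\eta)\big).\tag{4.1}$$
We split $EZ_x^2$ according to the similarity degree $s$ of the pair.

*Pairs with $s\ge1-\delta$.* Every term of $Z_x$ equals $d^n\exp(\lambda n(-y+x\ln x+o(1)))$. By (3.2), a good $\sigma$ has $|C(\sigma)|=2^{(x+o(1))\lambda n}$. So these pairs contribute at most
$$EZ_x\cdot d^n\exp\big(\lambda n(-y+x\ln(2x)+o(1))\big).$$
By (4.1) and the assumption on $y$, this is at most $(EZ_x)^2$.

*Pairs with $s<1-\delta$.* We drop the goodness conditions and use
$$E\big[L_\sigma L_\tau x^{X(\sigma)+X(\tau)}\big]=e^{m\rho(s)+O_d(1)}\,E_{\sigma,\tau}\,x^{X(\sigma)+X(\tau)}.$$
There are at most $d^{2n}e^{-nKL(s)}$ pairs for each $s$. By Proposition 2.1(b), those with $s>\delta$ contribute at most $O_d(n)\,d^{2n}e^{-\delta n}\le(EZ_x)^2$. By Proposition 2.1(a) and (3.4), those with $s\le\delta$ contribute at most $(EZ_x)^2e^{O(n\eta)}$.

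By the Cauchy–Schwarz inequality, $P(Z_x>0)\ge e^{-O(n\eta)}$. When $Z_x>0$, the switches of a good solution give a box with no holes and no violations, of dimension at least some $b=(x-o(1))\lambda n$.

Let $V$ be the least number of constraints violated by a box without holes and of dimension at least $b$. A new constraint raises $V$ only if a chosen optimal box violates it. Thus (W) applies with $v=2^kpm=O(n\ell)$. Since $P(V=0)\ge e^{-O(n\eta)}$, we obtain
$$EV=O(n\sqrt{\ell\eta})=O(\lambda n\,\ell^{2k+1}d^{-1/2}).$$
The variance bound in (W) completes the proof. ∎

## 5. The effect of deleting variables

We now remove the remaining violations at a small cost in density. Let random constraints arrive in continuous time at rate $1/p$.

In addition, let *tests* arrive at rate $\gamma=d^{-2k}$. A test picks two distinct random variables and two independent uniform $q$-sets of values, and forbids the product of these sets. Tests only make the instance harder. We need them because several forbidden tuples on one scope can jointly eliminate a family of boxes in which no variable has a common value. An *item* is a constraint or a test.

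Fix a horizon $T\le2n\ell$ and a variable $v$. The *star* consists of the items that contain $v$ and arrive by time $T$. Let $\mathcal W$ be a family of boxes with a hole at $v$. Say that the star *kills the value $a$* if every box of $\mathcal W$, with $\{a\}$ placed at $v$, violates an item of the star. The probability of this event does not depend on $a$, and we denote it by $P_*(\mathcal W)$.

The forbidden tuples of an item involve at most $q$ values of $v$. So (F) gives
$$P(\text{the star kills all }d\text{ values})\le P_*(\mathcal W)^{d/q}\le P_*(\mathcal W)^{600k}.\tag{5.1}$$

Let $P_g(\mathcal W)$ be the probability that every box of $\mathcal W$ violates some item that avoids $v$ and arrives during a given time interval of length $g$. We call such items *fresh*.

**Proposition 5.1** *For $1\le g\le2n\ell$ and every $\mathcal W$,*
$$P_*(\mathcal W)\le P_g(\mathcal W)+\min\big\{O(\ell^2/g+\ell/d),\ d^{6k}/g\big\}.$$

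**Proof.** Superpose the star, with its intensity multiplied by $1-\theta$, and the fresh items, with their intensity multiplied by $\theta$. Place $\{1\}$ at $v$, and differentiate in $\theta$ the probability that no box survives.

For a nonempty family $\mathcal W'$, let $\kappa_*$ be the intensity of star items that eliminate $\mathcal W'$ on their own. Let $\kappa$ be the corresponding intensity of fresh items per unit time. The derivative is the expectation of $g\kappa-\kappa_*$ for the surviving family, on the event that this family is nonempty. So it suffices to bound $\kappa_*-g\kappa$ for every nonempty $\mathcal W'$.

For the first bound, let $\phi n$ be the number of variables other than $v$ that have a value common to all boxes of $\mathcal W'$. A scope made of such variables carries a tuple common to all the boxes. Hence $\kappa\ge(\phi-k/n)_+^k$.

A star constraint that eliminates $\mathcal W'$ must forbid one of the at most $2^k$ tuples of a fixed box. If some variable of its scope other than $v$ has no common value, that tuple is missing from another box, and a tuple of this second box must also be forbidden. The star constraints have total intensity $O(\ell/p)$, and the star tests have total intensity $O(\gamma\ell)$. Therefore
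$$\kappa_*=O(\ell\phi^{k-1}+\ell p+\gamma\ell)=O(\ell\phi^{k-1}+\ell/d).$$
If $\phi\ge C\ell/g$ for a large constant $C$, then $\phi\ge2k/n$ and the first term is at most $g\kappa$. Otherwise the first term is $O(\ell^2/g)$.

For the second bound, choose a uniform variable $u\ne v$ and a uniform $q$-set of values. Let $z$ be the probability that this set meets the set at $u$ in every box of $\mathcal W'$. The fresh tests give
$$\kappa\ge\frac\gamma2\,z\Big(z-\frac1{n-1}\Big).$$
Given a star item, take its first variable $u\ne v$ and the values of $u$ in its forbidden tuples, and enlarge them at random to a $q$-set. The resulting pair is uniform. If the item eliminates $\mathcal W'$, this set meets every box at $u$. The star has total intensity at most $d^{k+1}$, so $\kappa_*\le d^{k+1}z$.

If $z\ge4d^{3k+1}/g$, then $z\ge2/(n-1)$ and $\kappa_*\le g\kappa$. Otherwise $\kappa_*\le4d^{4k+2}/g\le d^{6k}/g$. ∎

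The *lifetime* of a box is the first time at which it violates an item, capped at $T$. Fix $b$. Let $T_j$ be the greatest lifetime of a box with dimension at least $b$ and at most $j$ holes.

**Proposition 5.2** *For every $J\le n$,*
$$E(T_J-T_0)\le d^{1/3}J+2\sqrt{\lambda nJ}.$$

**Proof.** Fix $j$ and $v$. Consider the boxes of dimension at least $b$ that have a hole at $v$ and at most $j$ other holes. Let $\mathcal U_t$ be the family of those that violate nothing by time $t$, and let $T^v$ be their greatest lifetime (0 if there are no such boxes). Both are independent of the star. Put $G_v=T^v-T_j$.

Choose $g$ and $\zeta\in(0,1)$ so that the error term in Proposition 5.1 is at most $\zeta/2$. We claim that, for $u>0$,
$$P(G_v>u)\le\zeta^{600k}+(1-\zeta/2)^{\lfloor u/g\rfloor}.\tag{5.2}$$

Let $t_0$ be the first time at which $P_*(\mathcal U_t)\ge\zeta$. Suppose that $G_v>u$, and put $t=T^v-u$. Since $t>T_j$, no box of $\mathcal U_t$ survives the filling of its hole at $v$. So the star kills all $d$ values for $\mathcal U_t$. By (5.1), this happens together with $t<t_0$ with probability at most $\zeta^{600k}$.

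If instead $t\ge t_0$, then $\mathcal U_{t_0}$ survives for a further time $u$. By Proposition 5.1, each successive interval of length $g$ eliminates it with probability at least $\zeta/2$, independently. This proves (5.2).

With $g=d^{1/5}$ and $\zeta=d^{-1/10}$ we obtain $P(G_v>d^{1/3})\le2d^{-60k}$. For $d^{25k}\le u\le T$, take $g=u^{1/2}$ and $\zeta=u^{-1/4}$ to obtain $P(G_v>u)\le u^{-3}$. Since $G_v\le T$,
$$E(G_v-d^{1/3})_+^2\le2d^{-10k}+2d^{-25k}\le\lambda .$$

If $T_{j+1}>T_j$, a box attaining $T_{j+1}$ has exactly $j+1$ holes. Each of these holes $v$ has $G_v\ge T_{j+1}-T_j$. Hence
$$(j+1)\,(T_{j+1}-T_j-d^{1/3})_+^2\le\sum_v(G_v-d^{1/3})_+^2 .$$
It follows that $E(T_{j+1}-T_j)\le d^{1/3}+\sqrt{\lambda n/(j+1)}$. Now sum over $j<J$. ∎

**Proposition 5.3** *Let $0<x<1$ and $y>I(x)+x\ln2$. Then in Model GB at $r(y)$, whp $Z\ge2^{(x-o(1))\lambda n}$.*

**Proof.** Choose $y_0$ with $I(x)+x\ln2<y_0<y$, and let $T=p\,r(y_0)n$. Whp at most $\lambda nd^{-2/5}$ tests arrive by time $T$. Take the box given by Proposition 4.1 at $y_0$, and make a hole in every item that it violates. This shows that $T_J=T$ whp, with $J=\lceil2\lambda nd^{-2/5}\rceil$ and some $b=(x-o(1))\lambda n$.

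By Proposition 5.2, $E(T-T_0)=O(\lambda nd^{-1/15})$. Put $T'=T-\lambda nd^{-1/20}$. Then $T_0>T'$ with probability at least $1/2$.

To raise this probability, let $V$ be the least number of items violated at time $T'$ by a box without holes and of dimension at least $b$. We have $P(V=0)\ge1/2$, and $\operatorname{Var}V=O_d(n)$ by (W). So whp $V\le n^{2/3}$. Apply Proposition 5.2 again, with horizon $T'$, with $J=\lceil n^{2/3}\rceil$, and with $b-J$ in place of $b$. Now $E(T'-T_0)/n\to0$ as $n\to\infty$.

Thus whp a box without holes, of dimension at least $(x-o(1))\lambda n$, survives until time $T-2\lambda nd^{-1/20}$. Since $r(y_0)-r(y)\sim(y-y_0)\lambda/p$, whp at least $r(y)n+O(1)$ constraints have arrived by that time. ∎

## 6. The distribution of cluster weights

In this section $y>1/2$. By Proposition 5.3 with $x=1/2$, the instance is soluble whp. Write $\langle\cdot\rangle$ for the average over a uniform solution $\sigma$, taken to be zero if there is none.

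Let $\xi=(w;w_1,w_2,\dots)$ list the weight $w$ of the cluster of $\sigma$, followed by the other weights in decreasing order. Such sequences, with sum at most 1, form a compact space $\Xi$ in the supremum metric. For $0<\theta\le1$ put
$$\mathcal T_\theta\xi=\frac{(\theta w;w_1,w_2,\dots)}{1-(1-\theta)w},\qquad\Gamma_\theta(\xi)=\frac{\theta}{1-(1-\theta)w}.$$
Thus $\mathcal T_\theta$ multiplies the size of the cluster of $\sigma$ by $\theta$.

A constraint that blocks a switch acts as $\mathcal T_{1/2}$. On its own, this determines the law of $w$ only up to a periodic factor. We remove that factor with rare constraints that act as $\mathcal T_{2/3}$.

Choose an integer $h$ with $d(1-q\lambda)^h\le1/d$. Call a variable a *hub* if its connected component has the following form. It consists of $(d-3)h$ constraints, which have the hub as first variable and are otherwise disjoint. For each $a\in\{4,\dots,d\}$, exactly $h$ of them forbid only tuples beginning with $a$. In a uniform solution, a hub takes each of the values $1,2,3$ with probability $1/3+O(1/d)$, independently of all other components.

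Call a constraint $c$ *special* if:

- one of its forbidden tuples begins with 1, and all the others begin with $d$;
- after $c$ is removed, its first variable is a hub whose component contains no other variable of $c$.

A special constraint *hits* $\sigma$ if, on its last $k-1$ variables, $\sigma$ agrees with the forbidden tuple that begins with 1.

By the law of large numbers for tree components, the fraction of variables that are hubs converges in probability to a positive constant. So a new random constraint is special with conditional probability tending to a constant $\pi_0>0$, which depends on $d$ and $q$. Put
$$B=B(\sigma)=\frac{\#\{\text{special constraints that hit }\sigma\}}{\lambda\pi_0m}.$$
The hub components of different special constraints are disjoint. So adding one constraint changes $B(\sigma)$ by $O_d(1/n)$.

**Proposition 6.1** *For every bounded, uniformly continuous function $g$ on $[0,\infty)\times\Xi$,*
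$$E\langle g(B,\xi)\rangle=E\Big\langle\frac{2X}{\lambda n}\,\Gamma_{1/2}(\xi)\,g(B,\mathcal T_{1/2}\xi)\Big\rangle+o(1),\tag{6.1}$$
$$E\langle B\,g(B,\xi)\rangle=E\big\langle\Gamma_{2/3}(\xi)\,g(B,\mathcal T_{2/3}\xi)\big\rangle+o(1).\tag{6.2}$$

**Proof.** Let $c$ be the last constraint. Let $\Phi'$ be the instance without $c$, and let $\nu$ be the uniform measure on the solutions of $\Phi'$. The constraint $c$ removes expected $\nu$-mass $p$, and it changes $X$ by at most $q$. So the right sides may be evaluated in $\Phi'$ at a cost of $o(1)$.

For fixed $d$ all the integrands below are bounded. We may therefore fix a soluble $\Phi'$ satisfying $\mathcal E$. Clusters, switches and frozen variables refer to $\Phi'$.

*Proof of (6.2).* The constraints are exchangeable, so the left side equals
$$\frac1{\lambda\pi_0}\,E\left[1\{c\text{ special}\}\,\frac{\sum_\sigma\nu(\sigma)\,1\{c\text{ hits }\sigma\}\,\psi_c(\sigma)\,g}{\nu(\psi_c)}\right],$$
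where $g$ is evaluated after $c$ is added.

Suppose that $c$ is special. Averaging over the component of the hub replaces $\psi_c$ by $2/3+O(1/d)$ on solutions that are hit, and by $1+O(1/d)$ on the others. In particular $\nu(\psi_c)\ge1/2$.

A given $\sigma$ is hit with probability $\lambda$. Condition on this event. With probability $1-O(\lambda)$ the last $k-1$ variables of $c$ are frozen in $C(\sigma)$, and then the whole cluster is hit. A solution in any other cluster is hit with probability $O(\delta)$. So with conditional probability $1-o(1)$, the new weights are $\mathcal T_{2/3}\xi+o(1)$ and $\nu(\psi_c)=1-w/3+o(1)$. This gives (6.2).

*Proof of (6.1).* In the full instance, let $Y_c(\sigma)\le k$ be the number of critical variables whose weak move is blocked by $c$. Summed over all constraints, these numbers count the critical variables. By (R2) the sum is $(1+o(1))k\lambda pm$. Hence
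$$E\langle g\rangle=\frac{E\langle Y_c\,g\rangle}{k\lambda p}+o(1).\tag{6.3}$$

Say that $c$ *splits* a cluster if some but not all of its members satisfy $c$. If $Y_c(\sigma)>0$, then $c$ splits $C(\sigma)$. A split is *simple* if the scope consists of one switch and $k-1$ frozen variables. We use three bounds, in which only $c$ is random.

(i) A given cluster has a split that is not simple with probability $o(\lambda p)$. This follows from (R1) and a union bound over the tuples in $\prod A_v$ on the scope.

(ii) For a cluster $C$ and a solution $\tau\notin C$, the probability that $c$ splits $C$ and is violated by $\tau$ is $o(\lambda p)$. By (i) we may assume that the split is simple. Then either $\tau$ agrees with $C$ on the frozen variables of the scope, or two different tuples must be forbidden. These cases have probability $O(\lambda\delta p+\lambda p^2)$.

(iii) Three solutions from different clusters all violate $c$ with probability at most $p^3+O(\delta^kp)=o(\lambda p)$.

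To sample a uniform solution of the full instance, draw independent samples from $\nu$ and accept the first one that satisfies $c$. Call the run *disturbed* if some rejected sample lies outside the cluster of the accepted one.

We claim that a disturbed run with $Y_c>0$ has probability $o(\lambda p)$. Condition on the infinite sequence of samples. Take the first sample from each of the first three clusters that appear, or from all clusters if there are fewer. If there are three such samples and all violate $c$, apply (iii). Otherwise the accepted sample lies in one of these clusters, and the first sample from another of them violates $c$. Then apply (ii).

Let $\kappa$ be the $\nu$-mass of the members of $C(\sigma)$ that violate $c$. The run is undisturbed and accepts $\sigma$ with probability
$$\nu(\sigma)\psi_c(\sigma)/(1-\kappa).$$
Summed over a cluster of weight $w$, this is at most $w$. So by (i), splits that are not simple contribute $o(\lambda p)$ to $E\langle Y_c\,g\rangle$.

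For a simple split we have $\kappa=w/2$ and $Y_c(\sigma)\le1$. Moreover $Y_c(\sigma)=1$ if the switch is not crowded for $\sigma$ in $\Phi'$. By (3.2) and (R2), the probability that $c$ is satisfied by $\sigma$ and makes a simple split with $Y_c(\sigma)=1$ is
$$kp\,X(\sigma)/n+o(\lambda p).$$
By (ii) and Markov's inequality, the new weights are then $\mathcal T_{1/2}\xi+o(1)$, outside an event of probability $o(\lambda p)$. Substituting in (6.3) gives (6.1), because $2\Gamma_{1/2}(\xi)=1/(1-w/2)$. ∎

We have no direct estimate of $B$. The next proposition shows that none is needed.

**Proposition 6.2** *Let $0<\alpha<1$. Suppose that a random pair $(B,\xi)\in[0,\infty)\times\Xi$ satisfies*
$$Eg(B,\xi)=2^\alpha E\big[\Gamma_{1/2}(\xi)\,g(B,\mathcal T_{1/2}\xi)\big],\qquad E[B\,g(B,\xi)]=E\big[\Gamma_{2/3}(\xi)\,g(B,\mathcal T_{2/3}\xi)\big]$$
*for all measurable $g\ge0$. Then $w$ has the law Beta$(1-\alpha,\alpha)$ and is independent of $R=(w_i/(1-w))_{i\ge1}$.*

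**Proof.** The first identity gives $P(w=0)=2^{\alpha-1}P(w=0)$ and $P(w=1)=2^\alpha P(w=1)$. So $0<w<1$ almost surely.

Put $u=w/(1-w)$. The map $\mathcal T_\theta$ sends $(u,R)$ to $(\theta u,R)$, and it multiplies $w$ by $\Gamma_\theta(\xi)$. Let $\Lambda$ be the law of $(B,u,R)$ multiplied by $u^\alpha/w$. This measure is finite on sets where $u$ stays in a compact subset of $(0,\infty)$. Taking $g=Gu^\alpha/w$, the two identities become
$$\int G\,d\Lambda=\int G(B,u/2,R)\,d\Lambda,\qquad\int BG\,d\Lambda=(2/3)^\alpha\int G(B,2u/3,R)\,d\Lambda .$$

By the first identity, the $B$-marginal of $\Lambda$ on the strip $\{a\le u<2a\}$ does not depend on $a$. In the second, take $G$ to be a function of $B$ times the indicator of such a strip. It follows that $B=(2/3)^\alpha$ almost everywhere.

Thus $\Lambda$ is invariant under multiplication of $u$ by $1/2$ and by $2/3$. These numbers generate a dense subgroup of the positive reals. So $\Lambda$ is the product of $du/u$ and a measure in $(B,R)$. Returning to $w$, we find that it is independent of $R$, with density proportional to $w^{-\alpha}(1-w)^{\alpha-1}$. ∎

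## 7. Proofs of theorems

**Proof of Theorem 1.1.** We have $f(1/d)=2\lambda y$. By Proposition 2.1, the maximum of $f$ is $\lambda(2y+o(1))$ on $[0,\delta]$ and $\lambda(y+1+o(1))$ on $[1-\delta,1]$. Between these intervals $f$ is smaller than $f(1/d)$. The first maximum dominates for $y>1$ and the second for $y<1$. This proves (a).

For $y<1/2$, (3.5) with $\alpha=0$ shows that whp there is no cluster. For $y>1/2$, apply Proposition 5.3 with $x=1/2$. This proves (b).

Finally, fix $q$. Away from $r_{cr}$, the limit of $s_{av}$ is continuous in $r$ and equals the maximum point of $f$ [25, Theorem 1.1 and Proposition 4.3]. For $0\le y\le2$ this point avoids $[\delta,1-\delta]$. So (a) gives $r_{cr}=r(1+o(1))$. It remains to note that $r(1/2)-r(1)=(1+o(1))\,d/(2q)$. ∎

**Proof of Theorem 1.2.** The function $I(x)+x\ln2$ is the right side of (1.2), and it increases on $[1/2,1]$. For $y\le\ln2$, the lower bound follows from Proposition 5.3 on letting $x$ increase to $x(y)$.

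For the upper bound, let $x=x(y)$ and $\alpha=\log_2(2x)$. Equation (1.2) reads $y-1+x=\alpha x\ln2$. Since $Z^\alpha\le\sum_C|C|^\alpha$, (3.5) gives $\ln Z\le\lambda n(x\ln2+o(1))$ whp.

For $y>\ln2$, the upper bound is Markov's inequality. For the lower bound, add constraints up to density $r(\ln2)$, and let $Z'$ be the number of remaining solutions. Its conditional expectation is $Z\exp(-\lambda n(y-\ln2)+O(1))$. So whp $Z\ge n^{-1}Z'e^{\lambda n(y-\ln2)}$, and the case $y=\ln2$ applies to $Z'$. ∎

**Proof of Theorem 1.3.** Put $x=x(y)$. In both cases of Theorem 1.2, whp $\ln Z=\lambda n(y-I(x)+o(1))$. The function $I$ is strictly decreasing on $(0,1]$. So by (3.6), a uniform solution has $X\ge(x-o(1))\lambda n$ whp. Also, on $\mathcal E$,
$$\Big|S-\sum_C(|C|/Z)^2\Big|\le\delta,\qquad\text{and hence}\qquad s_{typ}=E\langle w\rangle+o(1).\tag{7.1}$$

Suppose that $y\ge\ln2$, so that $x=1$. Then (6.1) with $g=1$ gives $E\langle1/(1-w/2)\rangle\le1+o(1)$. So $E\langle w\rangle=o(1)$, as required.

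Now suppose that $y<\ln2$. By (3.2) we also have $X\le\log_2Z+o(\lambda n)$. Therefore, whp,
$$\frac{2X}{\lambda n}=2^\alpha+o(1),\qquad\text{where }\alpha=\log_2(2x).$$
By (6.2) with $g=1$, the laws of $(B,\xi)$ are tight. Take any sequence of admissible pairs $(d,q)$ with $d\to\infty$, and let $n$ grow fast enough that the error terms vanish for a countable dense set of test functions. By Proposition 6.1, every limit point satisfies the identities of Proposition 6.2 for continuous $g$ with compact support. It therefore satisfies them for all measurable $g\ge0$. So in the limit $w$ has the law Beta$(1-\alpha,\alpha)$, whose mean is $1-\alpha=\log_2(1/x)$. By (7.1) this proves the formula for $s_{typ}$.

To identify all the weights, partition $L$ independent uniform solutions according to their clusters. The probability of each partition is a continuous function of $\xi$ [20]. Consider a partition in which the block of the first solution has size $j$. By the independence in Proposition 6.2, its limiting probability is $E[w^{j-1}(1-w)^{L-j}]$ times a factor that depends only on the other blocks. So a further solution joins this block with conditional probability
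$$\frac{E[w^{j}(1-w)^{L-j}]}{E[w^{j-1}(1-w)^{L-j}]}=\frac{j-\alpha}{L}.$$
By exchangeability the same rule holds for every block. This is the Chinese restaurant process with parameters $(\alpha,0)$. By Kingman's correspondence [20], the ranked weights converge to $PD(\alpha,0)$. The statement about $S$ follows from (7.1). ∎

## 8. Conclusions and future work

For fixed $k$, large $d$ and $q\le d/(600k)$, Model GB passes three distinct points within a range of densities of order $d/q$. At $y=1$ the annealed similarity degree jumps, while the typical one remains $o(1)$. At $y=\ln2$ the solutions begin to condense. At $y=1/2$ the limiting typical similarity degree reaches 1, and the instance becomes insoluble. The shrinking of the solution space suggested in [25] therefore does occur, and it ends at the solubility threshold. In the limit of large domains, however, it is gradual and begins after $r_{cr}$.

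Three questions remain open here. The first is to extend the theorems to all $q<d^{k-1}$. The main obstacle is (5.1), which loses its force when one constraint can affect most values of a variable. The second is the other regime of [25], in which $d$ is fixed and $k$ grows. There the loss in the second moment of Section 4 is no longer small compared with $\lambda^2$. The third is whether the typical similarity degree is continuous in $r$ for each fixed $d$ and $q$, since Theorem 1.3 describes only its limit as $d\to\infty$.
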